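# Global equilibrium selection under payoff monotone learning: a characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which equilibria a learning rule can lead a large population to from every initial condition. We allow any Markov rule with a compact state space and continuous transitions. The bias of a rule measures the payoff gap across which it persistently favors a worse action over a better one. In every population game with finitely many actions and continuous payoffs, the infimum of the biases that permit selection of a state to any accuracy equals a barrier separating that state from uniform play. In generic symmetric two-player games, unbiased rules can select, to any accuracy, exactly the states joined to uniform play by a path along which better actions are at least as frequent as worse ones. For a given number of actions, one unbiased sampling rule that observes opponents' actions approximately selects the most efficient such equilibrium in all symmetric two-player games with payoffs in $[-1,1]$ outside a set of arbitrarily small measure. Two-action generalized reinforcement is unbiased, and in the stag hunt our criterion is risk dominance.

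*JEL classification:* C72, C73

*Keywords:* Reinforcement learning; Equilibrium selection; Risk dominance; Tracing procedure

## 1. Introduction

This paper studies how far learning alone can go in selecting an equilibrium. Lahkar (2017) shows that the generalized reinforcement (GR) rule of Lahkar and Seymour (2014) can make the efficient equilibrium of the stag hunt globally asymptotically stable. His conditions are that the hare payoff $u_2$ is negative and that the stag payoff $u_{11}$ exceeds the miscoordination loss $-u_{12}$. These imply $u_{11}+u_{12}>2u_2$, so the selected equilibrium is also risk dominant. Could a better rule, perhaps with a richer memory, overcome risk dominance? And what replaces risk dominance in larger games?

We answer these questions in terms of one property of a rule. Call it *unbiased* if, in any fixed environment, it has a stationary pattern of behavior in which actions with higher expected payoffs are played at least as often as actions with lower ones. It has *bias at most* $\beta$ if this holds for payoff gaps larger than $\beta$. Call a population state *traceable* if it is connected to uniform play through states at which better actions are at least as frequent as worse ones. The *barrier* of a state is the smallest payoff tolerance that makes such a connection possible.

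We obtain three main results. Proposition 3.1 applies to all continuous population games, and to all rules with a compact state space and continuous transitions. Global selection of a state to arbitrary accuracy is impossible with a bias below its barrier, and possible with any bias above it. Proposition 3.2 settles the case of zero bias for generic symmetric two-player games. The states that unbiased rules can select are exactly the traceable ones, and a traceable strict equilibrium can itself be made globally asymptotically stable. Proposition 3.5 shows that the rule need not be fitted to the game. A single sampling rule, which observes opponents' actions, approximately selects the most efficient traceable equilibrium in all but an arbitrarily small fraction of bounded symmetric two-player games of a given size.

Tracing a path from uniform play is an old idea, found in Harsanyi and Selten (1988) and in the logit procedure of McKelvey and Palfrey (1995). Ranking frequencies by payoffs underlies the static theories of Goeree and Louis (2021) and Velez and Brown (2019). Our contribution is to show that a combination of these ideas is both necessary and sufficient for global convergence of some learning rule.

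We treat payoffs as von Neumann–Morgenstern utilities. Lahkar (2017) gives up this interpretation because the GR rule depends on the signs of payoffs. Nevertheless, his rule is unbiased with respect to ordinary expected payoffs, whatever the aspiration level.

Section 2 describes the model. Section 3 proves the selection results and applies them. Section 4 discusses the related literature and the limits of the analysis.

## 2. The model

A continuum of agents choose from $\mathcal A=\{1,\dots,n\}$, $n\ge2$. Let $\Delta$ be the simplex of population states, $e_i$ its vertices, and $c=(1/n,\dots,1/n)$ the state of uniform play. A *game* is a continuous map $\pi:\Delta\to\mathbf R^n$, where $\pi_i(x)$ is the expected payoff of action $i$ at state $x$. Random matching in a symmetric two-player game $U$ gives the *matrix game* $\pi(x)=Ux$.

A *learning rule* consists of:

- a compact metric space $S$ of personal states, which may record strategies, aspirations, beliefs or past experience;
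- a continuous map $\mu:S\to\Delta$ giving the agent's mixed strategy;
- for each $x\in\Delta$, a Markov semigroup $\Lambda^x_t$ on $S$, in discrete or continuous time, describing how the personal state moves while the population is held at $x$.

For each $t$ and each continuous function $\varphi$ on $S$, we assume that $\Lambda^x_t\varphi$ is jointly continuous in $x$ and the personal state. The rule may depend on the game. Its stationary responses to $x$ are
$$\Phi(x)=\Big\{\int\mu\,d\nu:\ \nu\text{ is a stationary distribution of }\Lambda^x\Big\}.$$
The correspondence $\Phi$ is convex valued. It has a closed graph, because stationarity is preserved under weak limits.

We call $x$ a *steady state* if $x\in\Phi(x)$. A population whose personal states have the corresponding distribution $\nu$ stays at $x$ forever. Our impossibility results use no other property of the population dynamic.

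Our positive results use *simple rules*. Here $S=\mathcal A$, and each agent revises at rate one, choosing an action according to a Lipschitz map $F:\Delta\to\Delta$. Then $\Phi(x)=\{F(x)\}$, and the population follows
$$\dot x=F(x)-x. \tag{1}$$

A rule *$\varepsilon$-selects* $z\in\Delta$ if there is a time $T$ such that $|x(t)-z|\le\varepsilon$ for all $t\ge T$ and every initial distribution of personal states. Since $\Delta$ is compact, a simple rule does so whenever (1) has a globally asymptotically stable state at distance less than $\varepsilon$ from $z$.

For $\beta\ge0$, define
$$K_\beta(x)=\{f\in\Delta:\ \pi_i(x)-\pi_j(x)>\beta\ \Rightarrow\ f_i\ge f_j\}. \tag{2}$$
This set is convex and contains $c$, and $K_\beta$ has a closed graph. A rule has *bias at most* $\beta$ if $\Phi(x)\cap K_\beta(x)\neq\emptyset$ for all $x$. It is *unbiased* if this holds with $\beta=0$.

Only one stationary response has to pass this test, and transient behavior is unrestricted. Logit choice is unbiased. So is the rule of Cross (1973), since a pure best response is stationary under it. The same is true of the rule in Lahkar (2017).

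**Proposition 2.1.** *The two-action GR rule, in its continuous time limit, is unbiased at every aspiration level.*

**Proof.** Measure payoffs from the aspiration level, which leaves $\pi_1-\pi_2$ unchanged. An agent who plays $i$ with probability $y_i$, and receives $u$ from it, changes $y_i$ in proportion to $\max\{u,0\}(1-y_i)+\min\{u,0\}y_i$. Fix $x$, and let $A_i$ and $B_i$ be the expected gain and expected loss from action $i$, so that $\pi_i=A_i-B_i$. The probability $y$ of action 1 follows
$$\dot y=y(1-y)(A_1-A_2)-y^2B_1+(1-y)^2B_2 .$$
The right side equals $(\pi_1-\pi_2)/4$ at $y=1/2$, and $-B_1\le0$ at $y=1$. If $\pi_1\ge\pi_2$, there is therefore a rest point in $[1/2,1]$. The other case is symmetric. ∎

Finally, let $M_\beta=\{x:x\in K_\beta(x)\}$. This compact set contains $c$ and every Nash equilibrium. Let $C_\beta$ be its connected component containing $c$. The *barrier* of $z$ is
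$$b(z)=\min\{\beta\ge0:\ z\in C_\beta\}. \tag{3}$$
The minimum exists because $C_\beta=\Delta$ for large $\beta$ and a decreasing intersection of compact connected sets is connected. We call $z$ *traceable* if $b(z)=0$.

## 3. Equilibrium selection

### 3.1. The bias needed for selection

**Proposition 3.1.** *Let $\pi$ be any game and let $z\in\Delta$.*

*(i) Every rule with bias at most $\beta$ has a steady state in $C_\beta$. Hence, if $\beta<b(z)$, no such rule $\varepsilon$-selects $z$ when $\varepsilon$ is less than the positive number $\operatorname{dist}(z,C_\beta)$.*

*(ii) If $\beta>b(z)$ and $\varepsilon>0$, some smooth simple rule with bias at most $\beta$ has a globally asymptotically stable state at distance less than $\varepsilon$ from $z$.*

**Proof.** (i) The correspondence $\Psi=\Phi\cap K_\beta$ has nonempty convex values and a closed graph. Its fixed points form a compact set $Z\subset M_\beta$. Suppose that $Z\cap C_\beta=\emptyset$. A component of a compact metric space is the intersection of the open and closed sets containing it. Hence some set $D$, open and closed in $M_\beta$, contains $c$ and misses $Z$.

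Choose a continuous $\chi:\Delta\to[0,1]$ equal to 1 on $D$ and to 0 on $M_\beta\setminus D$. By Kakutani's theorem, there is a point
$$x\in\chi(x)\Psi(x)+(1-\chi(x))c .$$
The right side lies in $K_\beta(x)$, so $x\in M_\beta$. If $x\notin D$, then $x=c\in D$. If $x\in D$, then $x\in Z$. Both are contradictions.

(ii) We start with a rule whose stable state is near $c$, and then move that state towards $z$. Fix $\beta'\in(b(z),\beta)$. Take smooth functions $\tilde\pi_i$ within $\beta'/2$ of $\pi_i$, and define $L(x)\in\Delta$ by $L_i(x)\propto\exp\tilde\pi_i(x)$. Then $L_i(x)>L_j(x)$ whenever $\pi_i(x)-\pi_j(x)>\beta'$. Consider the open set
$$O=\{y\in\operatorname{int}\Delta:\ \pi_i(y)-\pi_j(y)\ge\beta\ \Rightarrow\ y_i>y_j\}.$$
For all small $t>0$,
$$y=(1-t)x+tL(x')\in O\quad\text{whenever }x\in M_{b(z)},\ x'\in\Delta,\ |x'-x|\le2t. \tag{4}$$
Indeed, by uniform continuity, a gap $\pi_i-\pi_j\ge\beta$ at $y$ implies a gap exceeding $\beta'$ at both $x$ and $x'$. This gives $x_i\ge x_j$ and $L_i(x')>L_j(x')$.

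Take $t<\varepsilon/2$ so small that (4) holds and $F_0=(1-t)c+tL$ is a contraction. Then $F_0(x)\in K_\beta(x)$, and the fixed point $x_0$ of $F_0$ is globally asymptotically stable under $\dot x=F_0(x)-x$. By (4), $O$ contains the connected set
$$\{(1-t)c+tL(x'):x'\in[x_0,c]\}\ \cup\ \{(1-t)x+tL(x):x\in C_{b(z)}\}.$$
So $x_0$ and $z'=(1-t)z+tL(z)$ lie in the same component of $O$.

There is therefore a diffeomorphism $h$ of $\Delta$ with $h(x_0)=z'$ that is the identity outside a compact set $E\subset O$. It is obtained by composing finitely many maps supported in small balls, as in the homogeneity lemma (Milnor, 1965, §4). Let $v$ be the image under $h$ of the vector field $F_0(x)-x$. Then $z'$ is globally asymptotically stable for $v$, and $v(x)=F_0(x)-x$ outside $E$.

Put $F(x)=x+\lambda(x)v(x)$, where $\lambda:\Delta\to(0,1]$ is smooth, equals 1 outside $O$, and equals a small constant on $E$. On the compact set $E$, the strict inequalities defining $O$ hold with a uniform margin. So $F(x)\in K_\beta(x)$ there if the constant is small enough. On $O\setminus E$, $F(x)$ is a convex combination of $x$ and $F_0(x)$, both of which lie in $K_\beta(x)$. Outside $O$, $F=F_0$.

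Thus $F$ has bias at most $\beta$. Its dynamic is $\dot x=\lambda(x)v(x)$, a time change of the flow of $v$, and $|z'-z|<\varepsilon$. ∎

The same proof works when $\Delta$ is a product of simplices and (2) compares only actions of the same population. It therefore covers all finite normal form games.

Part (i) uses only the convex values and closed graph of $\Phi$. It thus also applies to a population split in fixed proportions among several rules with bias at most $\beta$, such as two-action GR learners with different aspirations. Applied to the best response correspondence, it shows that *every game has a traceable Nash equilibrium*.

### 3.2. Selection without bias

Proposition 3.1 leaves open whether a traceable state can be selected with no bias at all. Its construction does not extend to $\beta=0$, because $O$ then falls apart wherever two actions exchange ranks. We need a different argument to pass through such points.

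For an ordering $\sigma$ of the actions in a matrix game, consider the $2n-1$ linear forms on $\mathbf R^n$
$$x_{\sigma(k)}-x_{\sigma(k+1)},\qquad (Ux)_{\sigma(k)}-(Ux)_{\sigma(k+1)}\qquad(1\le k<n),\qquad x_{\sigma(n)}. \tag{5}$$
Call $U$ *regular* if, for every $\sigma$, any $n$ of these forms are linearly independent. The $n$ forms that do not involve $U$ are a basis, and the others can be chosen freely by varying $U$. Each relevant determinant is therefore a nonzero polynomial in $U$. So regular games form an open set of full measure.

**Proposition 3.2.** *Let $U$ be regular. A state $z$ can be $\varepsilon$-selected by an unbiased rule for every $\varepsilon>0$ if and only if it is traceable. Smooth simple rules suffice. If $z$ is a traceable strict equilibrium, some such rule makes $z$ itself globally asymptotically stable.*

The proof uses two lemmas. Define
$$R(x)=\{f\in\Delta:\ f_i>f_j\ \Rightarrow\ \pi_i(x)>\pi_j(x)\}\subset K_0(x).$$
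This set is convex and contains $c$. If $f\in R(x)$, then $f\in R(x')$ for all $x'$ near $x$. Gradients below are taken in the affine hull of $\Delta$.

**Lemma 3.3.** *Let $U$ be regular and $z$ traceable. There is a smooth embedded arc $\gamma:[0,\ell]\to\Delta$, of unit speed and straight near both ends, from $c$ to a point $w$, with the following properties.*

*(A) For some $r>0$, $\gamma(s')\in R(x)$ whenever $|x-\gamma(s)|\le r$ and $|s'-s|\le r$.*

*(B) Some function $V$, smooth away from $c$, satisfies $\nabla V(x)\cdot(x-c)=1$ and $(V\circ\gamma)'>0$ on $(0,\ell]$.*

*The arc can be taken in the interior of $\Delta$, with $w$ arbitrarily close to $z$. If $z$ is a strict equilibrium, we may instead take $w=z$.*

**Proof.** *Step 1: a chain of cells.* Let the *sector* $\Delta^\sigma$ consist of the states with $x_{\sigma(1)}\ge\dots\ge x_{\sigma(n)}$. Let the *cell* $M^\sigma\subset\Delta^\sigma$ be the convex polytope on which all the forms (5) are nonnegative. Then $M_0$ is the union of the cells.

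At a point of a cell, at most $n-1$ forms vanish, and these are independent. By perturbing and renormalizing the point, we can make any chosen vanishing forms positive while keeping the rest zero. Moreover, no payoffs tie at $c$ or at a vertex, since $n-1$ forms not involving $U$ already vanish there.

If two cells share a point $x$, their orderings differ only within blocks of actions with the same pair $(x_i,\pi_i(x))$. They are then linked by adjacent transpositions, through cells that all contain $x$. Since $z$ is traceable, there are distinct orderings $\sigma_0,\dots,\sigma_m$, with $c\in M^{\sigma_0}$ and $z\in M^{\sigma_m}$, such that consecutive orderings differ by an adjacent transposition and have intersecting cells.

Choose $w\in M^{\sigma_m}$ near $z$ with all forms positive, or take $w=z$ if $z$ is strict. If $m=0$, the segment $[c,w]$ and $V=\log|x-c|$ prove the lemma. This always happens when $n=2$, so assume that $m\ge1$ and $n\ge3$.

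*Step 2: crossing between cells.* Suppose $\sigma_l$ is obtained by exchanging $j$ and $k$, where $j$ precedes $k$ in $\sigma_{l-1}$. By perturbation, the two cells share a point $p_l$ at which $x_j=x_k$, $\pi_j=\pi_k$, and all other forms are positive. It lies in the relative interior of the *wall* $H_l=\Delta^{\sigma_{l-1}}\cap\Delta^{\sigma_l}$. We choose a direction $v_l$, parallel to $H_l$, along which $\pi_j-\pi_k$ strictly decreases.

If $n=3$, take $v_l=p_l-c$. To see that this works, note that $\pi_j-\pi_k$ is affine on the line $x_j=x_k$ and nonzero at $c$. Its only zero there is $p_l$, which belongs to exactly two sectors. Since the orderings are distinct, the pair $j,k$ is exchanged only once along the chain. Hence $j$ precedes $k$ in $\sigma_0$, and $\pi_j(c)>\pi_k(c)$, as required.

If $n\ge4$, pick $y_l\in H_l$ off the ray from $c$ through $p_l$. If $w\in H_m$, pick $y_m=w$; this point is then a vertex with at least three equal coordinates, so it is off the ray. Take $v_l=(y_l-p_l)+a(p_l-c)$. Since $\pi_j-\pi_k$ is not constant along $p_l-c$, a suitable $a\in\mathbf R$ gives the required sign.

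For small $t>0$, put $p_l^\pm=p_l\pm tv_l$. Then $p_l^-\in M^{\sigma_{l-1}}$ and $p_l^+\in M^{\sigma_l}$. Consider the polygonal path
$$c,\ p_1^-,\ p_1^+,\ \dots,\ p_m^-,\ p_m^+,\ w .$$
It lies in $M_0$, and payoffs tie on it only at the points $p_l$.

*Step 3: the function $V$.* Let $\theta(x)=(x-c)/|x-c|$. The first edge is radial and points away from $c$. The edges $[p_l^-,p_l^+]$ lie in the relative interiors of distinct walls. They are radial and outward if $n=3$, and not radial if $n\ge4$. Each edge $[p_l^+,p_{l+1}^-]$ crosses the interior of its own sector and is transversal to the two walls it joins.

The last edge enters the interior of $\Delta^{\sigma_m}$ transversally, unless $w\in H_m$. In that case it is radial and outward if $n=3$. If $n\ge4$, our choice of $y_m$ makes its projection under $\theta$ continue that of the preceding edge, in the same direction along one great circle.

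The projections of the nonradial edges therefore form a simple path of regular arcs on the unit sphere, and the incoming and outgoing directions at a junction are never opposite. Some smooth function $\varphi$ on the sphere has a positive derivative along each of these closed arcs. To construct it near the $k$th junction, take $k$ plus an affine function that vanishes there and increases in both directions of travel. Then interpolate along the arcs and extend by a partition of unity.

For a large constant $J$, the function
$$V(x)=\log|x-c|+J\varphi(\theta(x))$$
has a positive derivative along every edge, including at the corners. It satisfies $\nabla V(x)\cdot(x-c)=1$.

*Step 4: smoothing.* Near each corner, both edges lie in one convex cell. Round off the corner inside that cell, using tangents that are nonnegative combinations of the two edge directions. If the rounding is small, $V$ still has a positive derivative along the curve. The curve is therefore embedded, and (B) holds.

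At a point of the curve other than the $p_l$, payoffs are strictly ranked by some $\sigma$, and the nearby part of the curve lies in $\Delta^\sigma$. Near $p_l$, the curve gives equal weight to the two tied actions, and all other payoff comparisons are strict and agree with its weights. Thus (A) holds locally, and compactness gives a uniform $r$. ∎

**Lemma 3.4.** *Given an arc as in Lemma 3.3, there is a smooth $F$, with $F(x)\in R(x)$ for all $x$, for which $w$ is globally asymptotically stable under (1). The inclusion $F(x)\in R(x)$ remains true in all matrix games close enough to $U$. If the arc is interior, $F$ can be taken equal to $c$ on the boundary of $\Delta$.*

**Proof.** Far from the arc, agents will move towards uniform play. In a thin outer layer around the arc they will move backwards along it, and in an inner tube they will move forwards to $w$.

Let $d=d(x)$ be the distance from $x$ to the arc. Near the arc, the nearest point $\gamma(s)$ is unique, and $d^2$ is continuously differentiable with gradient $2(x-\gamma(s))$. Choose $\rho\in(0,r)$ such that $\gamma$ is straight on $[0,2\rho]$ and on $[\ell-2\rho,\ell]$.

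Extend the arc slightly along its straight ends, and let $\tilde s$ be the parameter of the nearest point on the extension. Put $W(x)=(\ell-\tilde s)^2+|x-\gamma(\tilde s)|^2$. This function is smooth near the arc and positive except at $w$. It equals $|x-w|^2$ near $\gamma([\ell-\rho,\ell])$.

Fix a small $\delta>0$. For each $x$, we seek $f\in R(x)$ such that
$$\begin{aligned}
\nabla V(x)\cdot(f-x)&<0&&\text{if }d\ge2\delta, &&(6)\\
(x-\gamma(s))\cdot(f-x)&<0&&\text{if }\delta\le d\le2\delta, &&(7)\\
\nabla W(x)\cdot(f-x)&<0&&\text{if }d\le\delta\text{ and }x\ne w. &&(8)
\end{aligned}$$
Choose $f$ as follows.

| Position of $x$ | Choice of $f$ |
|---|---|
| $d>2\delta$ | $c$ |
| $d=2\delta$ | $c$ if $s\le\rho$, and $\gamma(s-\delta^{2/3})$ otherwise |
| $\delta<d<2\delta$ | $\gamma(s)$ |
| $d\le\delta$ | $w$ if $s\ge\ell-\rho$, and $\gamma(s+\delta^{2/3})$ otherwise |

By (A), $f\in R(x)$ when $\delta$ is small.

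To check (7), write $f=\gamma(s')$. Since $s$ minimizes the distance to $x$, we have $(s'-s)(x-\gamma(s))\cdot\gamma'(s)\le0$. The remainder $f-\gamma(s)-(s'-s)\gamma'(s)$ is zero in the cases $f=c$ and $f=w$, where the arc is straight, and is $O(\delta^{4/3})$ otherwise. The left side of (7) is thus at most $-d^2+O(d\,\delta^{4/3})$, which is negative.

The left side of (6) equals $-1$ when $f=c$. Otherwise it equals $-\delta^{2/3}(V\circ\gamma)'(s)+O(\delta)$, which is negative by (B), uniformly for $s\ge\rho$.

The left side of (8) equals $-2|x-w|^2$ when $f=w$. Otherwise it equals $-2(\ell-s)\delta^{2/3}+O(\delta)$, which is negative because $\ell-s>\rho$.

The inequalities are strict, and the three ranges of $d$ are closed. So the $f$ chosen at $x$ meets all the requirements throughout a neighborhood of $x$. This includes $x=w$, where $f=w$. Choose the neighborhoods of other points to exclude $w$.

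Take a finite subcover, with chosen points $f_k$, and a subordinate smooth partition of unity $\psi_k$. Set $F=\sum_k\psi_kf_k$. The requirements are convex in $f$, so $F(x)$ lies in $R(x)$ and satisfies (6)–(8). Also $F(w)=w$.

By (7), the tubes $\{d\le2\delta\}$ and $\{d\le\delta\}$ are forward invariant. By (6) and compactness, every trajectory enters the first tube. By (7), it then enters the second. There $W$ is a strict Lyapunov function, by (8). This proves global asymptotic stability.

The inclusions $f_k\in R(x)$ amount to finitely many strict payoff inequalities on the compact supports of the $\psi_k$. They therefore survive a small change in $U$. If the arc is interior and $\delta$ is small, all neighborhoods with $f_k\neq c$ can be chosen to avoid the boundary. ∎

**Proof of Proposition 3.2.** Necessity is Proposition 3.1(i) with $\beta=0$. The remaining claims follow from Lemmas 3.3 and 3.4, since $R(x)\subset K_0(x)$. ∎

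### 3.3. Selection from experience

The rules constructed so far use the population state and are fitted to the game. We now remove these requirements. Assume that $U\in[-1,1]^{n\times n}$.

Under a *sampling rule*, a revising agent tries each action $N$ times against independent random opponents. A trial is a success if its payoff exceeds an aspiration level drawn independently and uniformly from $[-1,1]$. The agent then chooses an action with probabilities that depend only on the record of the trials.

The rule is *payoff based* if the record contains only successes and failures. It is *observant* if the record also contains the opponents' actions. In each game, a sampling rule induces a simple rule $F$. We call it *monotone* if, in every game and at every state, $F_i(x)>F_j(x)$ exactly when $\pi_i(x)>\pi_j(x)$. A monotone rule is unbiased in every game.

**Proposition 3.5.** *Fix $n$ and $\varepsilon>0$.*

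*(i) Suppose $U$ is regular and $x\mapsto Ux$ is one-to-one on $\Delta$. Every traceable state is $\varepsilon$-selected by some monotone payoff based sampling rule.*

*(ii) Let $z(U)$ be any measurable choice of a traceable state for each game. There is one monotone observant sampling rule that $\varepsilon$-selects $z(U)$, with a common time $T$, for all $U$ outside a set of Lebesgue measure at most $\varepsilon$.*

**Proof.** *Step 1: approximation that preserves rankings exactly.* Let $Q$ be the set of all $q=(q_1,\dots,q_n)$, where $q_i$ is a distribution over the finitely many outcomes of a trial of action $i$. Put $u_i(q)=2q_i(\text{success})-1$. When $q$ arises from a game and a state, $u_i(q)=\pi_i(x)$.

Let $Q_0\subset Q$ be compact. Let $G:Q_0\to\Delta$ be continuous, with $G_i(q)>G_j(q)$ only if $u_i(q)>u_j(q)$. We claim that, for every $\delta>0$, some monotone sampling rule has choice probabilities within $\delta$ of $G$ on $Q_0$.

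Fix $q^0\in Q$. Let $f=G(q^0)$ if $q^0\in Q_0$, and $f=c$ otherwise. Mix $f$ with a small amount of $c$ to make it positive. The assignment $u_i(q^0)\mapsto f_i$ is well defined and nondecreasing. It can therefore be approximated as closely as we wish by a strictly increasing polynomial $g$ on $[-1,1]$. Put
$$P^0_i(q)=\frac1n+g(u_i(q))-\frac1n\sum_jg(u_j(q)).$$
On a neighborhood of $q^0$, the vector $P^0$ is positive, and it is at distance less than $\delta$ from $G$ at points of $Q_0$. If $q^0\notin Q_0$, we take the neighborhood disjoint from $Q_0$.

Take a finite subcover, with maps $P^k$ and a continuous partition of unity $\psi_k$. Then $\sum_k\psi_kP^k$ is positive on $Q$ and at distance less than $\delta$ from $G$ on $Q_0$. Replace the $\psi_k$ by their Bernstein polynomials, which are nonnegative, sum to one and converge uniformly. For a high degree, the resulting polynomial map $P$ retains both properties. Its coordinates sum to one. Moreover, $P_i-P_j$ has the sign of $u_i-u_j$ throughout $Q$, because every $P^k_i-P^k_j$ does.

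It remains to implement $P$ exactly. Let $\hat q$ be the empirical frequencies from $N$ trials of each action. Each monomial in $q$ has an unbiased estimator, a ratio of falling factorials of the counts and of $N$. This estimator differs from the same monomial in $\hat q$ by $O(1/N)$, uniformly over records. We thus obtain unbiased estimators $\hat P_i=P_i(\hat q)+O(1/N)$ for $i<n$, and we put $\hat P_n=1-\sum_{i<n}\hat P_i$. For large $N$, all the $\hat P_i$ are positive. Choosing action $i$ with probability $\hat P_i$ proves the claim.

*Step 2: robustness of selection.* Suppose $w$ is globally asymptotically stable for a smooth $F$. Choose $T$ so that all trajectories are within $\varepsilon/6$ of $w$ from time $T$ onwards. If $\tilde F$ is uniformly close enough to $F$, Gronwall's inequality keeps trajectories of the two dynamics with a common starting point within $\varepsilon/6$ of each other for time $T$. Applying this on each interval $[t-T,t]$ shows that $\tilde F$ $(\varepsilon/3)$-selects $w$.

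*Step 3: part (i).* Take $F$ from Lemmas 3.3 and 3.4, with $w$ within $\varepsilon/3$ of the given state. The map from $x$ to its trial distributions $q(x)$ is continuous and one-to-one. So $G(q(x))=F(x)$ defines a continuous map on its compact image. Steps 1 and 2 now apply.

*Step 4: part (ii).* By Lusin's theorem, $z$ is continuous on a compact set of regular games whose complement has measure less than $\varepsilon/2$. For each $U$ in this set, Lemmas 3.3 and 3.4 give a map $F$, equal to $c$ on the boundary, whose stable state is within $\varepsilon/3$ of $z(U)$. For all nearby games $U'$ in the set, we still have $F(x)\in R(x)$, and $|z(U')-z(U)|<\varepsilon/3$.

Take a finite subcover, make its members disjoint, and approximate them from inside by compact sets. This gives disjoint compact sets $\mathcal U_1,\dots,\mathcal U_k$, omitting measure at most $\varepsilon$, with associated maps $F^1,\dots,F^k$.

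In game $U$ at state $x$, a trial of $i$ meets $j$ and succeeds with probability $x_j(1+u_{ij})/2$. It meets $j$ and fails with probability $x_j(1-u_{ij})/2$. Thus $q(U,x)$ determines $x$, and it also determines $U$ when $x$ is interior. Since all the $F^l$ agree on the boundary, the formula
$$G(q(U,x))=F^l(x),\qquad U\in\mathcal U_l,\ x\in\Delta,$$
is well defined. The map $G$ is continuous, since $q$ is a continuous map on a compact space and hence a quotient map onto its image. Apply Step 1 with $\delta$ small enough for Step 2 to hold for all of $F^1,\dots,F^k$. ∎

In part (ii), $z(U)$ may be a traceable Nash equilibrium with the highest payoff. Such an equilibrium exists by compactness. It can be chosen measurably, because the description of $C_0$ by chains of intersecting cells is semialgebraic in $U$. By Proposition 3.1(i), unbiased rules cannot select a better equilibrium to arbitrary accuracy, even if they are designed for the particular game.

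### 3.4. Applications

We first consider the stag hunt and its many-action counterpart. In the minimum effort game of Van Huyck et al. (1990), agents are matched in groups of $m\ge2$ and choose efforts in $\{1,\dots,n\}$. Each receives the group minimum less $\kappa$ times his own effort, where $0<\kappa<1$. Every common effort is a strict equilibrium, and $e_n$ is efficient.

**Corollary 3.6.** *(i) In the stag hunt with $u_{11}>u_{21}=u_{22}=u_2>u_{12}$, the stag equilibrium has barrier*
$$b(e_1)=\max\Big\{0,\ u_2-\frac{u_{11}+u_{12}}2\Big\}.$$

*(ii) In the minimum effort game, $e_n$ is traceable if and only if $\kappa\le2^{1-m}$.*

**Proof.** (i) The set $C_\beta$ contains $e_1$ exactly when $\pi_2(x)-\pi_1(x)\le\beta$ for all $x_1>1/2$. This difference decreases in $x_1$, so its supremum is its value at $x_1=1/2$.

(ii) We have $\pi_{i+1}(x)-\pi_i(x)=(\sum_{j>i}x_j)^{m-1}-\kappa$, so payoffs are concave in effort. If $\kappa>2^{1-m}$, choose $t>1/2$ with $t^{m-1}<\kappa$. Any state with $x_n=t$ has $x_n>x_{n-1}$ and $\pi_n<\pi_{n-1}$. Such states lie outside $M_0$, and they separate $c$ from $e_n$.

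Conversely, let $\kappa\le2^{1-m}$. For $t\in[1/n,1]$, put $h=\lceil1/t\rceil-1$. Give mass $t$ to each of the top $h$ efforts, and the remaining mass to effort $n-h$. This defines a continuous path from $c$ to $e_n$. Payoffs increase up to effort $n-h$. By Jensen's inequality and $(h+1)t\ge1$,
$$\pi_n-\pi_{n-h}=\sum_{l=1}^h\big((lt)^{m-1}-\kappa\big)\ \ge\ h\Big[\Big(\frac{(h+1)t}2\Big)^{m-1}-\kappa\Big]\ \ge\ 0 .$$
By concavity, each of the top $h$ efforts earns at least $\pi_{n-h}$. The path therefore lies in $M_0$. ∎

When hare is strictly risk dominant, $C_0$ consists of the states with $x_1\le1/2$. Every unbiased rule then has a steady state in which at most half the population hunts stag. The risk dominance implicit in the conditions of Lahkar (2017) thus cannot be removed by changing aspirations, or by any enrichment of the rule that keeps it unbiased.

With more actions, traceability can favor efficiency over even a strong form of risk dominance. Consider
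$$U=\frac1{10}\begin{pmatrix}0&0&0\\-10&9&7\\-10&6&8\end{pmatrix}.$$
Action 1 is $\tfrac12$-dominant: it is the unique best response whenever $x_1\ge1/2$. Yet it is strictly worst when $x_1=0.35$. Since a strictly worst action has share at most $1/3$ in $M_0$, no such state belongs to $M_0$, and $e_1$ is not traceable. The efficient equilibrium $e_2$ is traceable, because action 2 is best all along the segment from $c$ to $e_2$.

## 4. Conclusion

We have characterized global selection across a broad class of learning rules. Earlier work on deterministic or fast selection mainly studies particular families. Besides Lahkar (2017), Kreindler and Young (2013) show that logit learning with enough noise quickly approaches the risk dominant equilibrium of a $2\times2$ coordination game. Sandholm (2001) and Oyama et al. (2015) obtain almost global selection under sampling best response dynamics, using forms of $p$-dominance. Ellison et al. (2016) give Lyapunov conditions for fast convergence of a given model. We instead fix the game and ask what any rule can achieve. The analogous local question, for myopic adjustment dynamics, turns on the index of an equilibrium (Demichelis and Ritzberger, 2003; Du, 2026).

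Our cells are closely related to the choice sets of M equilibrium (Goeree and Louis, 2021), and the condition defining $R$ is the weak payoff monotonicity of Velez and Brown (2019). Proposition 3.1(i) is a continuation argument in the tradition of Browder (1960) and of the principal branch of quantal response equilibria (McKelvey and Palfrey, 1995). Zhang (2016) and Dong and Zhang (2026) study which equilibria particular tracing methods reach. A branch of equilibria does not by itself exclude other steady states or cycles. Excluding them is the task of our converse results.

Some of our tools are also borrowed. Patching local controls by a partition of unity follows Artstein (1983). Testing each action before revising follows Osborne and Rubinstein (1998). Implementing prescribed choice probabilities from random trials is in the spirit of Keane and O'Brien (1994).

The results have limits. Global selection here means convergence from every initial distribution. The steady state in Proposition 3.1(i) may be unstable, so we do not rule out almost global selection of an equilibrium that is not traceable. Sufficiency at exactly zero bias is proved only for regular matrix games, and we show that GR learning is unbiased only for two actions. Bias compares the frequencies of individual actions, so duplicating an action can change the barriers. Finally, our rules establish what is possible; we give no bounds on their sample sizes or convergence times.
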